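# Criteria for Polynomial Time (Conceptual) Clustering Beyond Pairwise Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitt and Reinke proved that the agglomerative algorithm finds an optimal (conceptual) clustering in polynomial time under six conditions. One condition is that the distance of a clustering be the minimum of a monotone distance between pairs of clusters, and they left open whether it can be weakened. We show that no pairwise distance is needed. It is enough that distance does not fall when clusters shrink or are deleted, and that nesting well separated clusterings gives a well separated clustering. A sample of $s$ points can then be clustered optimally with $O(s\log s)$ evaluations of distance, which is best possible. We also give a more general sufficient condition. For distances that do not fall under shrinking or deletion, we prove that this condition is necessary, unless $P=NP$, when objects may be observed in several views.

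**Keywords:** Conceptual Clustering, Agglomerative Algorithms, Computational Complexity.

## 1 Introduction

A clustering method tries to make each cluster cohesive while keeping different clusters apart. In *conceptual clustering* (Michalski & Stepp, 1983), both qualities are measured on descriptions of the clusters in some language. Most such objectives are hard to optimize, so it is useful to have general conditions under which an exact optimum can be found efficiently.

Pitt and Reinke (1988, Theorem 4.1) gave six conditions, $P_1$ through $P_6$, under which repeatedly merging the two closest clusters produces an optimum. Their conditions on tightness and goodness are monotonicity requirements. Their condition $P_3$ on distance prescribes a formula: the minimum, over pairs of clusters, of a quantity depending on that pair alone. This excludes the margin with which a decision tree separates the clusters, the density of similarity between clusters, and separation in a metric fitted to the clustering. Weakening $P_3$ is one of the problems posed in their conclusion.

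Several particular measures have been treated since. Stadtländer, Horváth, and Wrobel (2021) compute weakly convex hulls by merging close pairs of blocks. The sum of splits (Hansen, Jaumard, & Frank, 1989) and the spanning tree spacing (Laber & Murtinho, 2024) can be maximized for fixed distances between points, without descriptions or an arbitrary tightness measure. Minimum average cost clustering (Nagano, Kawahara, & Iwata, 2010) and agglomerative info-clustering (Chan, Al-Bashabsheh, & Zhou, 2017) rely on submodularity, and the latter merges several clusters at once. Carlsson and Mémoli (2013) classify clustering schemes by their behavior under maps, and their excisive schemes are close in spirit to our nesting property.

The closest general theory is that of *monotone linkage functions* (Mullat, 1976; Kempner, Mirkin, & Muchnik, 1997; Kempner & Muchnik, 2008; Kempner & Levit, 2008). It represents quasi-concave set functions as minima of linkages, and maximizes them greedily when a linkage is supplied. We adapt both the representation and the greedy argument to partitions. In general, however, the linkage in that representation is a maximum over exponentially many sets.

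Our contribution has two parts. First, we give conditions under which correct merges can be found from the values of the distance alone, with no linkage supplied and no submodularity. This yields a strict extension of Pitt and Reinke's theorem. Second, we prove a converse that applies to all polynomial time algorithms, using the classification of equality constraints by Bodirsky and Kára (2008).

Section 2 fixes the framework. Section 3 gives an example on which closest-pair merging fails, and introduces the new properties. In Section 4 we prove them sufficient, bound the number of evaluations required, and prove the converse.

## 2 Definitions

We use the framework of Pitt and Reinke. For each value of a size parameter $n$ there is a domain $X$ of points and a language $L$ of statements, called *clusters*. A cluster $c$ *covers* a set $I(c)\subseteq X$, and we write $c\subseteq c'$ for $I(c)\subseteq I(c')$. We suppress $n$ where possible. "Polynomial time" means time polynomial in $n$ and the input length, by one algorithm for all $n$. In *cluster analysis*, a cluster is simply a nonempty finite set of points.

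A *clustering* is a finite set of clusters. It is a *prime* clustering of a sample $S$ if it covers $S$ and none of its proper subsets does. We write $C\trianglelefteq C'$ if every cluster of $C$ is contained in a cluster of $C'$.

**Definition 2.1** *A* clustering problem *specifies a domain, a language, and polynomial time functions $T$ (tightness), $D$ (distance), and $G$ (goodness). An instance is a finite nonempty sample $S\subseteq X$. A solution is a prime clustering $C$ of $S$ that maximizes $G(T(C),D(C))$.*

Values lie in $[0,\infty]$ and can be compared in polynomial time. We put $s=|S|$. The six properties of Pitt and Reinke are as follows.

- $P_1$: Whether a cluster covers a point is decidable in polynomial time.
- $P_2$, $P_4$: Maximally specific covers of single points, and of unions of two clusters, exist and are computable in polynomial time. Their size stays polynomial under repeated merging.
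- $P_3$: $D(C)$ is the minimum, over pairs of clusters of $C$, of a polynomial time function $d(c,c')$ that does not increase when $c$ or $c'$ grows. On a single cluster, $D$ does not increase when the cluster grows.
- $P_5$: If $C\trianglelefteq C'$, then $T(C)\ge T(C')$.
- $P_6$: $G$ is nondecreasing in each argument.

Call a nonempty finite set of points a *group*. We use $P_2$ and $P_4$ only through one consequence. For every group $A$, successive merges compute in polynomial time a cluster $h(A)$ that covers $A$ and is contained in every cluster covering $A$.

A *family* is an unordered finite list, with repetitions allowed. We take $D$ to be defined on families of clusters; the formula in $P_3$ extends to them unchanged. A family *embeds* in another if its members can be assigned injectively to members of the other that contain them.

**Definition 2.2** *For a family $F$ of groups, let $h(F)$ be the family of clusters $h(A)$, $A\in F$. Put $\Delta(F)=D(h(F))$ if $|F|\ge2$, and $\Delta(F)=\infty$ otherwise.*

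A partition $\pi$ of $F$ divides its members into subfamilies, called *blocks*. The family $F/\pi$ is obtained by replacing each block by its union. We write $\pi\le\tau$ if $\pi$ refines $\tau$, and $\pi\wedge\tau$ for their coarsest common refinement. The *discrete* partition has one member in each block.

## 3 A Wider Class of Clustering Problems

### 3.1 An Example

Let the clusters be satisfiable monomials over boolean variables. The *margin* between two collections of monomials is the number of variables that occur with one sign throughout the first collection and with the opposite sign throughout the second.

Consider binary trees whose leaves are the clusters of $C$. Each internal node has a margin between its two sides. Let $D(C)$ be the maximum, over trees, of the smallest margin in the tree, with $D=0$ on single clusters. Thus $D$ measures how robustly a decision tree can tell the clusters apart. Let $T(C)$ count the variables that occur in every monomial of $C$, and let $G=\min\{T,2D\}$. All the properties other than $P_3$ hold. Take the sample

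$$
\begin{aligned}
e_1&=110000\;000\;000 &\qquad e_4&=000000\;111\;000\\
e_2&=001100\;000\;000 & e_5&=000000\;111\;111\\
e_3&=000011\;000\;000.
\end{aligned}
$$

A node that separates one of $e_1,e_2,e_3$ from the other two has margin at most 2. The five singletons have $D=2$ and goodness 4.

The closest pair is $e_4,e_5$, at margin 3, but merging it is a mistake. Afterwards, either some cluster covers $e_1,e_2,e_3$ and $T\le3$, or none does and $D\le2$. Goodness therefore never exceeds 4.

Merging the triple instead gives clusters for $\{e_1,e_2,e_3\}$, $\{e_4\}$, and $\{e_5\}$, with $T=6$, $D=3$, and goodness 6. The triple can be recognized from $D$ alone: it is the only minimal subfamily whose distance is as small as that of the whole family.

### 3.2 Properties

The first property says that shrinking or deleting clusters does not hurt separation.

**Property $Q_1$ (shrinking):** If $C$ embeds in $C'$, and either $|C|\ge2$ or $|C|=|C'|=1$, then $D(C)\ge D(C')$.

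It follows that $\Delta(F)\ge\Delta(F')$ whenever $F$ embeds in $F'$. The next property lets the distance between two groups depend on all the others. It is the analogue of a monotone linkage.

**Property $Q_2$ (contextual distance):** There is a polynomial time function $d(A,B\mid F)$, defined on unordered pairs of members of any family $F$ of groups, such that

(a) $\Delta(F)$ is the minimum of $d(A,B\mid F)$ over all pairs;

(b) if $\pi$ puts $A$ and $B$ in different blocks, with unions $A'$ and $B'$, then $d(A,B\mid F)\ge d(A',B'\mid F/\pi)$.

The last two properties are inequalities on $\Delta$ alone, and assume no further algorithm.

**Property $Q_3$ (common refinement):** For every $F$ and all partitions $\pi,\sigma$ of $F$,
$$\Delta(F/(\pi\wedge\sigma))\ge\min\{\Delta(F/\pi),\ \Delta(F/\sigma)\}.$$

**Property $Q_4$ (nesting):** For every $F$ and every partition $\pi$ of $F$ with blocks $K_1,\dots,K_m$,
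$$\Delta(F)\ge\min\{\Delta(F/\pi),\ \Delta(K_1),\dots,\Delta(K_m)\}.$$

Property $P_3$ implies all four. For $Q_3$ and $Q_4$, observe that each pair of groups on the left is still separated, possibly after growing, in one of the families on the right.

The triple of Section 3.1 motivates the following definition.

**Definition 3.1** *A* bottleneck *is a family $K$ of at least two groups such that every proper subfamily has larger $\Delta$. It is* divisible *if $\Delta(K/\pi)>\Delta(K)$ for some partition $\pi$ with at least two blocks. The distance $D$ has* order at most $r$ *if every divisible bottleneck has at most $r$ members.*

For instance, if $D$ is a minimum over subfamilies of at most $r$ clusters, then it has order at most $r$.

### 3.3 Example Clustering Problems

Each distance below may be combined with any $T$ and $G$ satisfying $P_5$ and $P_6$. We set $D=0$ on single clusters. The first three examples satisfy $Q_1$ and $Q_4$, and the last two satisfy $Q_1$ and $Q_2$.

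**Decision Trees** The distance of Section 3.1 is a boolean relative of the margin trees of Tibshirani and Hastie (2007). Restricting a tree to some of its leaves, and shrinking them, proves $Q_1$. Grafting trees for the blocks onto a tree for $F/\pi$ proves $Q_4$. To compute $D$, choose a split of largest margin and recurse on its sides; this is optimal by $Q_1$. A split of positive margin is determined by one variable, so at most $n$ splits need be tried.

**Rule Lists** For cluster analysis in $\mathbb Q^n$, let $\delta(A,B)$ be the $\ell_\infty$ distance from the convex hull of $A$ to the nearest point of $B$. Put
$$D(F)=\max_{\text{orderings of }F}\ \min_{i<j}\delta(A_i,A_j).$$
This is the margin of an ordered list of convex rules, and it can be positive for a core surrounded by a ring. Restricting an ordering proves $Q_1$. Ordering first the blocks and then their members proves $Q_4$. Finally, $D(F)\ge\theta$ iff the requirements "$B$ precedes $A$ whenever $\delta(A,B)<\theta$" are acyclic, so $D$ is computable in polynomial time.

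**Density** For a family $K$ of monomials, let $J(K)=\infty$ if two members intersect. Otherwise let $J(K)$ be the sum of $2^{-\|x-y\|_1}$ over pairs of vectors covered by different members. Put
$$D(C)=\min_{K\subseteq C,\ |K|\ge2}\frac{|K|-1}{J(K)}.$$
This is a conceptual version of the measure underlying info-clustering. Property $Q_1$ is immediate.

For $Q_4$, let $\theta>0$ be its right side, and let $\pi$ cut a subfamily $K$ of $F$ into blocks $K_1,\dots,K_m$. By $Q_1$, these blocks and $K/\pi$ all have $\Delta\ge\theta$, so the monomials of $h(K)$ are disjoint. Counting pairs of vectors gives
$$J(h(K))\le J(h(K/\pi))+\sum_j J(h(K_j))\le\frac{m-1+\sum_j(|K_j|-1)}{\theta}=\frac{|K|-1}{\theta}.$$

To compute $D$, note that the contribution of two disjoint monomials to $J$ is a product over variables. Maximizing $J(K)-\lambda(|K|-1)$ over the subfamilies containing a given member is a minimum cut problem. Binary search over rational $\lambda$ then gives $D$.

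**Pooled Scatter** For a family $F$ of groups in $\mathbb Q^n$, unite overlapping members until they are disjoint. Let $W(F)$ be the identity matrix plus the sum of the scatter matrices $\sum_{x\in U}(x-\bar x_U)(x-\bar x_U)^{\mathsf T}$ of the resulting sets $U$. Let $D$ be the minimum over pairs of
$$d(A,B\mid F)=\min_{x\in A,\,y\in B}(x-y)^{\mathsf T}W(F)^{-1}(x-y).$$
Separation is thus measured in the Mahalanobis metric estimated from the clustering itself (cf. Friedman & Rubin, 1967). The mean minimizes squared deviation in every direction, so $F\trianglelefteq F'$ implies $W(F)\preceq W(F')$. Inversion reverses this order, which gives $Q_1$ and $Q_2$.

**Best Norm** Fix a rational resolution $\varepsilon>0$. Consider all norms in which every group of $F$ has diameter at most 1 and every coordinate step of size $\varepsilon$ has length at most 1. Let $D(F)$ be the largest minimum gap between groups that such a norm attains. This is a version of the index of Dunn (1973), optimized over the norm.

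There is a pointwise largest such norm. Its unit ball is the convex hull of the signed coordinate steps and the differences of points within groups. It can be evaluated by linear programming, and it only decreases under generalization. Taking $d(A,B\mid F)$ to be the gap in this norm gives $Q_1$ and $Q_2$.

## 4 The Agglomerative Algorithm

### 4.1 Algorithm SM

Call a partition $\rho$ of $F$ *safe* if it is not discrete and $\rho\le\tau$ for every partition $\tau$ with $\Delta(F/\tau)>\Delta(F)$. A safe partition makes only merges that every improvement in distance must make. A *merge rule* is a polynomial time procedure MERGE that returns a safe partition of any family of at least two groups.

Let PRIME$(C,S)$ repeatedly delete a cluster of $C$ whose removal leaves $S$ covered, until no such cluster remains. By $P_1$, this takes polynomial time.

**Safe Merging Algorithm SM**

```
INPUT(n, S)
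F_1 ← the family of singletons of S
t ← 1
WHILE |F_t| > 1 DO BEGIN
    F_{t+1} ← F_t / MERGE(F_t)
    t ← t + 1
END
FOR i = 1, ..., t DO C_i ← PRIME(h(F_i), S)
OUTPUT a C_i of largest goodness
```

**Theorem 4.1** *Let a clustering problem satisfy $P_1,P_2,P_4,P_5,P_6$, and $Q_1$. Then SM, with a suitable merge rule, solves it in polynomial time in each of the following cases:*

1. *$D$ satisfies $Q_2$.*
2. *$D$ satisfies $Q_4$.*
3. *$D$ satisfies $Q_3$ and has order at most a constant $r$.*

*In cases 2 and 3 the algorithm uses $D$ only by evaluating it. It makes $O(s\log s)$ evaluations in case 2. It makes $O(s((r+1)\log s+\beta_r))$ in case 3, where $\beta_r$ is the number of partitions of an $r$-element set.*

Under $P_3$, the rule for case 1 merges a closest pair, and we recover Pitt and Reinke's theorem with redundant clusters removed at the end. Section 3.1 shows that the extension is strict. The proof uses two lemmas.

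**Lemma 4.2** *Starting from a nonempty family $F$, apply safe merges until one group remains. Let $\pi_1<\dots<\pi_t$ be the resulting partitions of $F$, beginning with the discrete one. For every partition $\tau$ of $F$, there is an $i$ such that $\pi_i\le\tau$ and $\Delta(F/\pi_i)\ge\Delta(F/\tau)$.*

**Lemma 4.3** *Assume $P_2$, $P_4$, and $Q_1$. In each case of Theorem 4.1 there is a merge rule. In cases 2 and 3, its total number of evaluations during a run of SM satisfies the stated bound.*

We derive the theorem first, and then prove the lemmas.

**Proof of Theorem 4.1:** Each round reduces the number of groups, so $t\le s$. The running time and evaluation bounds follow from Lemma 4.3. For correctness, we show that for every prime clustering $C$ of $S$ there is an $i$ with
$$T(C_i)\ge T(C),\qquad D(C_i)\ge D(C),\qquad |C_i|\ge|C|.\tag{1}$$
By $P_6$, this suffices.

If $C$ has one cluster, that cluster contains $h(S)$. Then $C_t=\{h(S)\}$ satisfies (1) by $P_5$ and $Q_1$.

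Suppose $|C|\ge2$. Because $C$ is prime, each of its clusters has a *private point*, a point of $S$ covered by no other cluster. Assign every point of $S$ to a cluster covering it. This gives a partition $\tau$ of $F_1$ with $|C|$ blocks. The family $h(F_1/\tau)$ embeds in $C$, so $\Delta(F_1/\tau)\ge D(C)$. Lemma 4.2 now supplies an $i$ with
$$h(F_i)\trianglelefteq C\qquad\text{and}\qquad\Delta(F_i)\ge D(C).$$
Hence $C_i\trianglelefteq C$, and $T(C_i)\ge T(C)$.

Map each cluster of $C_i$ to a cluster of $C$ containing it. This map is onto: a private point of $c\in C$ is covered by some cluster of $C_i$, whose image must be $c$. Thus $|C_i|\ge|C|\ge2$. Since $C_i$ is a subfamily of $h(F_i)$, property $Q_1$ gives $D(C_i)\ge\Delta(F_i)\ge D(C)$. □

**Proof of Lemma 4.2:** Let $i$ be the largest index with $\pi_i\le\tau$, and suppose that $\Delta(F/\pi_i)<\Delta(F/\tau)$. Then $i<t$, because $\Delta(F/\pi_t)=\infty$. The partition $\tau$ induces a partition of $F/\pi_i$ with quotient $F/\tau$. By safety, the next merge refines this induced partition. Therefore $\pi_{i+1}\le\tau$, contradicting the choice of $i$. □

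**Proof of Lemma 4.3:** Let $\theta=\Delta(F)$. If $\theta=\infty$, merging all the groups is vacuously safe. Assume $\theta<\infty$.

**Case 1.** Merge a pair with $d(A,B\mid F)=\theta$. If $\tau$ separates this pair, into groups $A'$ and $B'$, then
$$\Delta(F/\tau)\le d(A',B'\mid F/\tau)\le\theta.$$
So the merge is safe.

For the other two cases, we first find a bottleneck $K\subseteq F$ with $\Delta(K)=\theta$. We use the binary search familiar from the extraction of minimal inconsistent sets of constraints (cf. Junker, 2004). By $Q_1$, all subfamilies have $\Delta\ge\theta$, and those with $\Delta=\theta$ are closed under adding members of $F$.

Maintain a subfamily $K$ and an ordered list $R$ with $\Delta(K\cup R)=\theta$, starting with $K=\emptyset$ and $R=F$. While $\Delta(K)>\theta$, find by binary search the shortest prefix $R'$ of $R$ with $\Delta(K\cup R')=\theta$. Move its last member $A$ into $K$, and replace $R$ by $R'-\{A\}$.

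The final $K$ is a bottleneck. Indeed, deleting a member $A$ leaves a subfamily of the family $K\cup R'-\{A\}$ from the step that chose $A$, and that family had $\Delta>\theta$. The search uses $O(|K|\log|F|)$ evaluations.

Call a partition $\pi$ of $K$ *good* if $\Delta(K/\pi)>\theta$. The one-block partition is good, and the discrete partition is not. For any partition $\tau$ of $F$, the family $K/(\tau|_K)$ embeds in $F/\tau$. Hence
$$\Delta(F/\tau)>\theta\quad\Longrightarrow\quad\tau|_K\text{ is good}.\tag{2}$$
If $K$ is not divisible, its only good partition has one block. By (2), merging all of $K$ is then safe.

**Case 2.** No bottleneck is divisible. If a good partition had at least two blocks, each block would be a proper subfamily of $K$. Every term on the right of $Q_4$, applied to $K$, would then exceed $\theta$, contradicting $\Delta(K)=\theta$.

We therefore merge all of $K$. The quantities $|K|-1$ sum to at most $s-1$ over the run, and $|K|\le2(|K|-1)$. The total is $O(s\log s)$ evaluations.

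**Case 3.** If $|K|>r$, then $K$ is not divisible, and we merge it with the same accounting. Otherwise, test all partitions of $K$ and let $\rho$ be the common refinement of the good ones. By $Q_3$, $\rho$ is good, so it is not discrete. By (2), extending $\rho$ with singleton blocks gives a safe partition of $F$. Each of the at most $s$ rounds of this kind uses $O(r\log s+\beta_r)$ evaluations. □

### 4.2 Properties of Algorithm SM

The list $C_1,\dots,C_t$ depends on neither $T$ nor $G$. Inequalities (1) therefore give the following extension of Pitt and Reinke's Theorem 4.4.

**Theorem 4.4** *Under the hypotheses of Theorem 4.1, one run of SM produces a list that contains, for every $k$ and all $T,G$ satisfying $P_5,P_6$, a best prime clustering among those with at least $k$ clusters, whenever there is one.*

We next show that the bound in case 2 is optimal, and that the term $\beta_r$ in case 3 cannot be avoided. In particular, $Q_1$ and $Q_3$ alone do not allow an efficient algorithm that merely evaluates $D$.

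**Theorem 4.5** *Consider deterministic algorithms that learn about $D$ only by evaluating it.*

(a) *Under $Q_1$ and $Q_4$, and even under $P_3$, $\Omega(s\log s)$ evaluations are needed in the worst case.*

(b) *For $r\ge3$, under $Q_1$, $Q_3$, and order at most $r$, at least $\beta_r-2$ evaluations are needed in the worst case on $r$ points.*

**Proof:** Both constructions are cluster analysis problems with $S=X$ and a hidden partition $\tau$ of $X$.

(a) Let $d(c,c')=0$ if some block of $\tau$ meets both clusters, and $d(c,c')=1$ otherwise. Let $D=1$ on single clusters. Put $T=1/(1+p)$, where $p$ counts the pairs of points that share a cluster, and put $G=TD$.

The prime clusterings with $D=1$ are the coarsenings of $\tau$, so $\tau$ is the unique solution. Each evaluation returns one bit. At least $\log_2\beta_s=\Omega(s\log s)$ evaluations are therefore needed.

(b) Let $\tau$ have at least two blocks. Put $D(F)=1$ if $F=\tau$, or if $F$ consists of at least two pairwise disjoint sets that do not cover $X$. Put $D(F)=0$ otherwise. Let $T$ be constant and $G=D$.

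A family that embeds in a disjoint family is disjoint, and a family that covers $X$ and embeds in $\tau$ equals $\tau$. This proves $Q_1$.

For $Q_3$, we may assume that $F/\pi$ and $F/\sigma$ both have $\Delta=1$. Then $F/(\pi\wedge\sigma)$ is disjoint. If it does not cover $X$, it has $\Delta=1$. If it does, then $F/\pi=F/\sigma=\tau$, which forces $\pi=\sigma$.

The order is at most $r$, since a family with more than $r$ members contains an intersecting pair and is not a bottleneck.

The unique solution is $\tau$, for which there are $\beta_r-1$ candidates. Only evaluations on partitions of $X$ depend on $\tau$, and each answer 0 eliminates at most one candidate. □

### 4.3 Necessity of Property $Q_2$

We first show that cases 2 and 3 of Theorem 4.1 also yield a contextual distance. Following the canonical linkage construction (see Kempner & Levit, 2008), define
$$\hat d(A,B\mid F)=\max\{\Delta(F/\tau):\ \tau\text{ separates }A\text{ and }B\}.$$

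**Lemma 4.6** *Assume $P_2$ and $P_4$. If $Q_3$ holds, then $\hat d$ satisfies parts (a) and (b) of $Q_2$. If there is a merge rule, then $Q_2$ holds in full.*

**Proof:** Part (b) always holds, since every partition of $F/\pi$ induces a partition of $F$ with the same quotient. The discrete partition shows that $\hat d\ge\Delta(F)$.

Under $Q_3$, choose a maximizing partition for each pair. Their common refinement is discrete, so $\Delta(F)\ge\min\hat d$. This proves (a).

Given a merge rule, any pair that it joins has $\hat d=\Delta(F)$, which again proves (a). By Lemma 4.2, the maximum defining $\hat d$ is attained at one of $\pi_1,\dots,\pi_t$. Thus $\hat d$ is computable in polynomial time. □

A converse needs some closure requirement. Let $D_1$ and $D_2$ be the minimum gaps between groups along the two axes of the plane, and let $D=\max\{D_1,D_2\}$. Two runs of SM solve every problem with this distance that satisfies $P_5$ and $P_6$. Yet the corners of a unit square have no safe merge: the partitions into rows and into columns both improve $\Delta$, and they share no merged pair.

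The requirement we use is that tractability survive when objects are observed in several views and the clusters must be separated in each.

**Definition 4.7** *A* view *is a pair $v=(n,j)$ of positive integers, with $n$ written in unary. An* object *consists of a name, a list of names of* rivals*, and finitely many observations $(v,x)$, where $x$ is a point of the domain with parameter $n$.*

*For a set $A$ of objects, let $A_v$ be the set of points observed for them in view $v$. For a family $F$ of such sets, let $F_v$ be the family of the nonempty sets $A_v$. The* multi-view extension *of $D$ is the cluster analysis distance*
$$D^*(F)=\min_v\Delta(F_v).$$

Objects are parameterized by their encoded length, and an empty minimum is $\infty$. Rivals serve only to define one particular tightness. Let $T^*(C)=0$ if some cluster contains an object and one of its rivals, and $T^*(C)=1$ otherwise. The *rival problem* has goodness $D^*$ when $T^*=1$, and goodness 0 otherwise. It satisfies $P_5$ and $P_6$.

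**Theorem 4.8** *Assume $P\ne NP$, and let the language and $D$ satisfy $P_2$, $P_4$, and $Q_1$. The following are equivalent:*

1. *$D$ satisfies $Q_2$.*
2. *SM, with a suitable merge rule, solves in polynomial time every problem with distance $D^*$ that satisfies $P_5$ and $P_6$.*
3. *Some algorithm solves the rival problem in polynomial time.*

**Proof:** (1 ⇒ 2) An embedding of $F$ in $F'$ induces an embedding of $F_v$ in $F'_v$ for each $v$, so $D^*$ satisfies $Q_1$. Let $d^*(A,B\mid F)$ be the minimum of $d(A_v,B_v\mid F_v)$ over the views in which both sets are observed. Exchanging minima proves $Q_2$(a) for $d^*$. A partition of $F$ induces one of each $F_v$, which proves $Q_2$(b). Properties $P_1,P_2,P_4$ hold in cluster analysis, so Theorem 4.1 applies.

(2 ⇒ 3) This is immediate.

(3 ⇒ 1) Shrinking a clustering to a partition of the objects lowers neither $T^*$ nor $D^*$. The optimum of the rival problem is therefore the largest value of $D^*$ on a partition that separates all rivals, or 0 if there is no such partition.

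We claim that the rival problem is NP-hard if $Q_3$ fails. We use the following theorem of Bodirsky and Kára (2008).

> Let $\Gamma$ be a finite set of relations on $\mathbb N$, each invariant under all permutations of $\mathbb N$. Suppose $\Gamma$ is preserved by no constant unary operation and by no injective binary operation, applied coordinatewise. Then deciding satisfiability of a conjunction of constraints from $\Gamma$ is NP-complete.

Fix a family $F=(A_1,\dots,A_k)$, with parameter $n$, and partitions $\pi,\sigma$ such that
$$\theta:=\min\{\Delta(F/\pi),\Delta(F/\sigma)\}>\Delta(F/(\pi\wedge\sigma)).$$
For $z\in\mathbb N^k$, let $\ker z$ be the partition that joins $A_i$ and $A_j$ iff $z_i=z_j$. Put
$$R=\{z\in\mathbb N^k:\ \Delta(F/\ker z)\ge\theta\},\qquad\Gamma=\{R,\ne\}.$$
No constant operation preserves $\ne$. An injective binary operation sends tuples with kernels $\pi$ and $\sigma$ to a tuple with kernel $\pi\wedge\sigma$, so it does not preserve $R$. Satisfiability for $\Gamma$ is thus NP-complete.

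Given a conjunction of constraints, create one object for each variable. For each constraint $u\ne u'$, make $u'$ a rival of $u$. For the $j$th constraint $R(u_1,\dots,u_k)$, use the view $(n,j)$, and for each $i$ add the points of $A_i$ to the observations of $u_i$ in that view. Since $F$ is fixed, this takes polynomial time.

An assignment $z$ partitions the objects by value, and every partition arises in this way. The family seen in view $(n,j)$ is $F/\ker(z(u_1),\dots,z(u_k))$. Since $\theta>0$, the conjunction is satisfiable iff the optimum is at least $\theta$. This proves the claim.

Statement 3 and $P\ne NP$ therefore imply $Q_3$. By Lemma 4.6, it remains only to compute $\hat d(A,B\mid F)$ in polynomial time. Create one object for each member of $F$, observed as that group in a single common view. Make the objects for $A$ and $B$ rivals. The optimum of this instance is $\hat d(A,B\mid F)$. □

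Property $P_3$ passes from $D$ to $D^*$. Theorem 4.8 says that, in the presence of $Q_1$ and unless $P=NP$, every sufficient condition that passes to $D^*$ implies $Q_2$. For bounded order, the criterion has no computational part.

**Corollary 4.9** *Assume $P_2,P_4,Q_1$, and let $D$ have bounded order. If $Q_3$ holds, then every problem with distance $D^*$ satisfying $P_5$ and $P_6$ is solvable in polynomial time. Otherwise the rival problem is NP-hard.*

**Proof:** The first statement follows from Lemmas 4.3 and 4.6 and the implication 1 ⇒ 2 above, which does not use $P\ne NP$. The second is the claim in the preceding proof. □

### 4.4 Variants of D

One might instead keep an arbitrary monotone, symmetric pairwise distance, and change only the way its values are combined. We close by showing that this leads to hard problems even with a single view.

Let $\Phi$ be a polynomial time rule that assigns a value to each symmetric table of distances among two or more clusters, independently of their order. Suppose $\Phi$ does not decrease when an entry is raised or a cluster is deleted.

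**Theorem 4.10** *If $\Phi$ is not a function of the smallest entry, then there is an NP-hard problem satisfying $P_1,P_2,P_4,P_5,P_6$ whose distance is $\Phi$ applied to a monotone pairwise distance.*

**Proof:** Let $\phi_m(a)$ be the value of $\Phi$ on $m$ clusters at mutual distance $a$. It is nonincreasing in $m$. A table on $m$ clusters with smallest entry $a$ has value between $\phi_m(a)$ and $\phi_2(a)$. By hypothesis, there are therefore $a$ and $k\ge2$ with
$$\phi_2(a)=\phi_k(a)>\phi_{k+1}(a).$$
Take the constant pairwise distance $a$, and put $D=\phi_2(a)$ on single clusters. Then $D(C)\ge\phi_2(a)$ iff $|C|\le k$.

We now adapt the coloring reduction of Pitt and Reinke (1988, Theorem 4.5). Use cluster analysis on points $(H,u)$, where $H$ is a hypergraph and $u$ is one of its vertices. Let $T=0$ if some cluster contains $(H,u)$ for every vertex $u$ of an edge of $H$, and $T=1$ otherwise. Let $G=1$ if $T=1$ and $D\ge\phi_2(a)$, and $G=0$ otherwise.

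The sample consisting of the vertices of $H$ has optimum 1 iff $H$ has a $k$-coloring with no monochromatic edge. Deciding this is NP-hard for every $k\ge2$ (Garey & Johnson, 1979: set splitting for $k=2$, graph coloring for $k\ge3$). □

## 5 Conclusion

We have established the following.

- Pitt and Reinke's theorem holds with the minimum pairwise distance replaced by any distance that satisfies the shrinking and nesting inequalities. In that case $\Theta(s\log s)$ evaluations are necessary and sufficient.
- Under the shrinking property, it also holds for contextual distances, and for distances of bounded order that satisfy the common refinement inequality.
- Under the shrinking property, and unless $P=NP$, a contextual distance exists exactly when all the multi-view problems are solvable in polynomial time.
- For arbitrary monotone, symmetric pairwise distances, the only monotone combining rules that respect deletion and guarantee tractability are functions of the minimum, unless $P=NP$.

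Two limitations remain. We have kept the monotonicity of tightness, so our density example concerns separation between clusters and not cohesion within them. Also, Theorem 4.8 characterizes the tractability of $D^*$. The example $\max\{D_1,D_2\}$ shows that more distances are tractable in a single view, and we do not have a characterization of those.

## References

Bodirsky, M., & Kára, J. (2008). The complexity of equality constraint languages. *Theory of Computing Systems, 43*, 136–158.

Carlsson, G., & Mémoli, F. (2013). Classifying clustering schemes. *Foundations of Computational Mathematics, 13*, 221–252.

Chan, C., Al-Bashabsheh, A., & Zhou, Q. (2017). Agglomerative info-clustering. arXiv:1701.04926.

Dunn, J. C. (1973). A fuzzy relative of the ISODATA process and its use in detecting compact well-separated clusters. *Journal of Cybernetics, 3*(3), 32–57.

Friedman, H. P., & Rubin, J. (1967). On some invariant criteria for grouping data. *Journal of the American Statistical Association, 62*, 1159–1178.

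Garey, M., & Johnson, D. (1979). *Computers and Intractability: A Guide to the Theory of NP-Completeness.* San Francisco: W. H. Freeman.

Hansen, P., Jaumard, B., & Frank, O. (1989). Maximum sum-of-splits clustering. *Journal of Classification, 6*, 177–193.

Junker, U. (2004). QuickXplain: Preferred explanations and relaxations for over-constrained problems. *Proceedings of the Nineteenth National Conference on Artificial Intelligence* (pp. 167–172).

Kempner, Y., & Levit, V. E. (2008). Duality between quasi-concave functions and monotone linkage functions. arXiv:0808.3244.

Kempner, Y., Mirkin, B., & Muchnik, I. (1997). Monotone linkage clustering and quasi-concave set functions. *Applied Mathematics Letters, 10*(4), 19–24.

Kempner, Y., & Muchnik, I. (2008). Quasi-concave functions on meet-semilattices. *Discrete Applied Mathematics, 156*, 492–499.

Laber, E. S., & Murtinho, L. (2024). Optimization of inter-group criteria for clustering with minimum size constraints. arXiv:2401.07091.

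Michalski, R. S., & Stepp, R. E. (1983). Learning from observation: Conceptual clustering. In R. S. Michalski, J. G. Carbonell, & T. M. Mitchell (Eds.), *Machine Learning: An Artificial Intelligence Approach.* Palo Alto, CA: Tioga.

Mullat, J. (1976). Extremal subsystems of monotone systems, I and II. *Automation and Remote Control, 37*, 758–766, 1286–1294.

Nagano, K., Kawahara, Y., & Iwata, S. (2010). Minimum average cost clustering. *Advances in Neural Information Processing Systems 23.*

Pitt, L., & Reinke, R. E. (1988). Criteria for polynomial-time (conceptual) clustering. *Machine Learning, 2*, 371–396.

Stadtländer, E., Horváth, T., & Wrobel, S. (2021). Learning weakly convex sets in metric spaces. arXiv:2105.06251.

Tibshirani, R., & Hastie, T. (2007). Margin trees for high-dimensional classification. *Journal of Machine Learning Research, 8*, 637–652.
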